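\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\Op}{\mathit{Op}}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}

\begin{document}

\title{An Impossibility Theorem for Strategy Proof Group Argument Evaluation under Set Based Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group that evaluates an argumentation framework has to merge the complete labelings of its members into one admissible labeling. Awad et al.\ examined three operators for this task under eight classes of preferences, and found them manipulable in almost every case. We show that the difficulty is not peculiar to those operators. We construct one framework on which, for any number $n\geq 4$ of agents, every anonymous and Pareto optimal operator that keeps unanimous acceptances and rejections admits a lie of the most clear-cut kind: the liar obtains her own label on some further argument and loses it on none. Hence no preferences that refine Hamming set inclusion make such an operator strategy proof. In two-valued judgment aggregation, by contrast, these lies can always be prevented. The impossibility extends to the two distances of Awad et al.\ that place the undecided label in the middle. For even $n\geq 4$, and with Pareto optimality replaced by the requirement that each collective acceptance or rejection be shared by some agent, it covers all eight classes, including those under which the skeptical operator is strategy proof.
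\end{abstract}

\section{Introduction}

Abstract argumentation \cite{dung} describes a debate by a directed graph, whose nodes are arguments and whose arcs say which argument defeats which. A position in the debate is a \emph{labeling} \cite{caminada}, which marks each argument as accepted ($\myin$), rejected ($\myout$) or undecided ($\myundec$). One graph usually supports several coherent positions. A group that has to adopt one of them therefore needs an aggregation operator, and its members may find it useful to misreport what they think.

Awad, Caminada, Pigozzi, Podlaszewski and Rahwan \cite{awad} studied this danger for the skeptical, credulous and super credulous operators of Caminada and Pigozzi \cite{cp}. The following example is adapted from their work.

\begin{example}[Two Witnesses]\label{ex}
Two testimonies, $A$ and $B$, defeat each other, and each of them defeats the defendant's alibi $C$. One juror accepts $A$ and rejects $B$, and a second juror does the opposite. Both reject $C$. The skeptical operator leaves all three arguments undecided. If the first juror copies the ballot of the second, then that ballot becomes the outcome. She still does not get her way on $A$ and $B$, but the alibi is now rejected, as she wanted.
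\end{example}

Two things go wrong here. The group drops a conclusion on which everybody agrees, and a juror profits from a lie. She does not even have to weigh one argument against another, since the set of arguments on which she disagrees with the outcome (her \emph{Hamming set}) simply shrinks.

Awad et al.\ considered eight classes of preferences. The credulous and super credulous operators are manipulable under all eight, and the skeptical operator under six. Their findings raise two questions:
\begin{enumerate}
\item Could some other operator treat the agents equally, keep their common conclusions, be Pareto optimal, and leave no room for profitable lies?
\item If not, could a different way of measuring the distance between labelings make this possible?
\end{enumerate}

There is good reason to expect a positive answer, at least for Hamming set preferences. They compare very few pairs of outcomes, so they make very few lies profitable. When every proposition has two possible values, such lies can be prevented by an anonymous and Pareto optimal rule, whatever the logical constraints are \cite{dokowfalik}. The same is true for the aggregation of rankings \cite{bossert}.

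Our first and main contribution is a negative answer. We give an explicit framework on which, for every $n\geq4$, no operator for $n$ agents is anonymous, unanimous on each argument, Pareto optimal and strategy proof for Hamming set preferences. The same then holds for all preferences that refine them, whether or not they come from a distance. No independence axiom is assumed. It follows that the positive result for two values fails as soon as there are three.

Second, we treat the preferences that regard $\myundec$ as a middle label. For the two distances of this kind in \cite{awad}, the same impossibility holds. Under the two set based classes of this kind the skeptical operator is strategy proof, and we show that its loss of common conclusions cannot be repaired. For even $n\geq4$, an anonymous operator that keeps all unanimous decisions, and takes no decision that nobody voted for, is manipulable on our framework under these classes too.

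Third, we identify the source of the difficulty. An agent who is undecided about an argument does not care whether the group accepts or rejects it. Under betweenness preferences, which treat these two outcomes as incomparable for her, a simple operator meets all our requirements on every framework. The proofs of all results are in the Appendix.

\section{Preliminaries}

\subsection{Abstract Argumentation Framework}

\begin{definition}[Framework and labelings \cite{dung,caminada}]
An \emph{argumentation framework} is a finite set $\calA$ of arguments with a binary defeat relation on it. A \emph{labeling} is a map $L:\calA\to\{\myin,\myout,\myundec\}$. It is \emph{admissible} if every defeater of an $\myin$ argument is $\myout$, and every $\myout$ argument has an $\myin$ defeater. It is \emph{complete} if, in addition, every $\myundec$ argument has an $\myundec$ defeater and no $\myin$ defeater.
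\end{definition}

An argument is \emph{decided} if it is $\myin$ or $\myout$. Two arguments are \emph{in sync} if they have equal labels in all complete labelings, or opposite labels in all complete labelings, where $\myundec$ is its own opposite. The equivalence classes of this relation are called \emph{issues} \cite{booth}.

\subsection{Aggregation Operators}

There are $n$ agents. Each submits a complete labeling, her \emph{ballot}, and the list of ballots is a \emph{profile}. An \emph{operator} $\Op$ maps each profile to an admissible labeling.

\begin{definition}[Postulates]
An operator is
\begin{itemize}
\item \emph{anonymous} if permuting the ballots never changes the outcome;
\item \emph{unanimous} if an argument that is $\myin$ (resp.\ $\myout$) in every ballot is $\myin$ (resp.\ $\myout$) in the outcome;
\item \emph{supportive} if an argument that is $\myin$ (resp.\ $\myout$) in the outcome is $\myin$ (resp.\ $\myout$) in some ballot.
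\end{itemize}
\end{definition}

The operators of \cite{awad,cp} depend only on the set of submitted labelings, so they are anonymous by definition. Our unanimity postulate applies to each argument separately, unlike the postulate of that name in \cite{abtr}. What we call supportiveness is the $\myin/\myout$-supportiveness of \cite{abtr}.

\subsection{Distance Measures and Preferences}

Each agent has, for each complete labeling $L$ that may be her true opinion, a preorder $\succeq_L$ over outcomes, with strict part $\succ_L$. We recall the eight classes of \cite{awad}. Write
\[
\Agr(L,M)=\{a\in\calA \mid L(a)=M(a)\}.
\]
All four distances have the form
\begin{equation}\label{eq.dist}
d(L,M)=\sum_{a\in\calA}\omega(a)\,\delta(L(a),M(a)),
\end{equation}
and closer outcomes are preferred. The \emph{Hamming} versions use $\omega(a)=1$. The \emph{Issue-wise} versions count each issue once, that is, $\omega(a)$ is the reciprocal of the size of the issue of $a$. We apply Issue-wise measures to complete labelings only.

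\subsubsection{Case 1: All Disagreements Count Equally}

Under \emph{Hamming set} preferences, $M\succeq_L M'$ iff $\Agr(L,M)\supseteq\Agr(L,M')$. \emph{Issue-wise set} preferences compare sets of issues instead, which gives the same relation. The \emph{Hamming distance} and the \emph{Issue-wise distance} are given by (\ref{eq.dist}), with $\delta$ equal to $0$ on equal labels and $1$ on different labels.

\subsubsection{Case 2: $\myundec$ Lies between $\myin$ and $\myout$}

These classes carry the prefix IUO (in, undec, out). They distinguish a \emph{conflict}, where one label is $\myin$ and the other is $\myout$, from a \emph{gap}, where exactly one label is $\myundec$. Under \emph{IUO Hamming sets} preferences, $M\succeq_L M'$ iff every argument on which $L$ has a conflict (resp.\ a gap) with $M$ is one on which $L$ has a conflict (resp.\ a gap) with $M'$. \emph{IUO Issue-wise sets} preferences give the same relation, and we call both \emph{IUO sets} preferences. The two \emph{IUO distances} are given by (\ref{eq.dist}), with $\delta$ equal to $0$ on equal labels, $1$ on a gap and $2$ on a conflict.

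We also use a class that is not among the eight. Order the labels as $\myout<\myundec<\myin$. Under \emph{betweenness} preferences, $M\succeq_L M'$ iff $M(a)$ lies weakly between $L(a)$ and $M'(a)$ for every argument $a$.

\subsection{Pareto Optimality and Strategic Lies}

\begin{definition}[Pareto optimal operator]
An operator is \emph{Pareto optimal} if at no profile of true opinions is there a complete labeling that all agents weakly prefer, and some agent strictly prefers, to the outcome.
\end{definition}

In \cite{awad} the outcome is compared only with labelings that have no conflict with any ballot. We do not make this restriction. As Example~\ref{ex} shows, a unanimous operator cannot always avoid conflicts.

\begin{definition}[Strategic lie \cite{awad}]
A \emph{strategic lie} of an agent with true opinion $L$ is a ballot that, with the other ballots fixed, yields an outcome she strictly prefers to the outcome of submitting $L$. The lie is \emph{benevolent} if all agents weakly prefer the new outcome and some other agent strictly prefers it. It is \emph{malicious} if some agent strictly prefers the old outcome. An operator with no strategic lies is \emph{strategy proof}.
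\end{definition}

\section{A Framework with Two Sides}\label{sec.af}

All our negative results concern one framework, $\AF^*$. There are $13$ \emph{topics}, each with the set of \emph{answers} $T=\{1,2,3,4\}$. A \emph{verdict} is an element of $X=T^{13}$. A \emph{ranking} is a linear order of $T$. Its \emph{top segments} are the sets of its best one, best two and best three answers.

The framework has two isomorphic \emph{blocks}. The \emph{core} arguments of each block are:
\begin{itemize}
\item a \emph{side argument} $s$, written $s_1$ in block 1 and $s_2$ in block 2;
\item a \emph{claim} $(j,S)$ for each topic $j$ and each nonempty $S\subsetneq T$, read as ``the answer to $j$ is in $S$'';
\item a \emph{hint} $(j,\pi)$ for each topic $j$ and each ranking $\pi$, which makes $13\cdot24=312$ hints.
\end{itemize}
The hint $(j,\pi)$ \emph{endorses} the three claims $(j,S)$ of its block for which $S$ is a top segment of $\pi$. We write $H(\ell)$ for the set of hints that endorse a claim $\ell$. Within a block, the claims $(j,S)$ and $(j,T\setminus S)$ defeat each other, any two distinct hints defeat each other, and $s$ and each hint defeat each other. The arguments $s_1$ and $s_2$ also defeat each other.

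The remaining arguments enforce implications, by a standard device (see e.g.\ \cite{dunne}). For sets $U,V$ of core arguments, the \emph{constraint} $U\Rightarrow V$ is a new argument that defeats itself and all members of $U\cup V$, and is defeated by all members of $V$. Its effect is that a member of $U$ can be accepted only if some member of $V$ is. In each block, and for each topic $j$, we add the constraints
\begin{align*}
\text{(C1)}\quad & \{s\}\Rightarrow\{(j,\{t\})\mid t\in T\},\\
\text{(C2)}\quad & \{s\}\Rightarrow\{(j,T\setminus\{t\}),\,(j,S)\} && \text{for all } t\in S\subsetneq T,\\
\text{(C3)}\quad & \{\ell\}\Rightarrow\{s\}\cup H(\ell) && \text{for each claim $\ell$ on topic $j$},\\
\text{(C4)}\quad & H(\ell)\Rightarrow\{s,\ell\} && \text{for each claim $\ell$ on topic $j$}.
\end{align*}
One last constraint, called $z$, belongs to neither block. It is $H\Rightarrow\{s_1,s_2\}$, where $H$ is the set of all hints of both blocks.

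A \emph{tag} is either a hint or the symbol $\emptyset$, read ``blank''. Let $\sigma\in\{1,2\}$, let $x$ be a verdict and let $q$ be a tag. The labeling $[\sigma,x,q]$, which is said to be \emph{on side $\sigma$}, accepts
\begin{itemize}
\item in block $\sigma$, the side argument and the claims $(j,S)$ with $x_j\in S$;
\item in the other block, nothing if $q=\emptyset$, and otherwise the hint $q$ and the claims it endorses.
\end{itemize}
It rejects the arguments defeated by these, and leaves the rest undecided. We write $\bot$ for the labeling that leaves every argument undecided.

\begin{lemma}\label{lem.labs}
The admissible labelings of $\AF^*$ are $\bot$ and the labelings $[\sigma,x,q]$. All of them are complete.
\end{lemma}

Informally, the two sides are rival theories of a case, each with its own list of questions. An agent answers all the questions of the theory she believes. On the rival theory she either has no opinion or holds a partial opinion about one question.

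\section{Strategy Proofness}

\subsection{Connections between Classes of Preferences}

We say that preferences $\succeq$ \emph{refine} preferences $\succeq'$ if, for every $L$, $M\succeq'_L M'$ implies $M\succeq_L M'$, and $M\succ'_L M'$ implies $M\succ_L M'$. A lie or a Pareto improvement for $\succeq'$ is then also one for $\succeq$. So an impossibility result for one class holds for all its refinements.

\begin{lemma}\label{lem.refine}
The four classes of Case 1 refine Hamming set preferences. All eight classes refine IUO sets preferences.
\end{lemma}

\subsection{Case 1: All Disagreements Count Equally}

The following theorem is our main result.

\begin{theorem}\label{thm.main}
Let $n\geq4$, and let the preferences of each agent refine Hamming set preferences. Then no anonymous, unanimous and Pareto optimal operator for $\AF^*$ is strategy proof. The same holds with ``supportive'' in place of ``Pareto optimal''.
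\end{theorem}

Besides the four classes of Case 1, the theorem covers every positive weighting of the arguments, and preferences that are not additive at all.

The idea of the proof is as follows. An agent on side 2 with the hint $(j,\pi)$ ranks the verdicts of side 1 by their answer on topic $j$, according to $\pi$. If such agents could choose among three answers while the side and the tag of the outcome stayed fixed, the Gibbard--Satterthwaite theorem would apply. The obstacle is that every ballot is also a possible outcome. An operator may therefore respond to a hint by changing the side or the tag, and this can make the outcomes incomparable for the agent concerned. We close these exits by using the incentives of agents with a blank tag, and by counting: there are far more verdicts than tags.

For the skeptical operator, Awad et al.\ showed that all lies are benevolent. The Pareto optimal operators of Theorem~\ref{thm.main} do not offer this consolation.

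\begin{corollary}\label{cor.benev}
Let $n\geq4$, and let the preferences of each agent refine Hamming set preferences. Every anonymous, unanimous and Pareto optimal operator for $\AF^*$ admits a strategic lie that is not benevolent. If all preferences are distance based, it admits a malicious lie.
\end{corollary}

\subsection{Case 2: $\myundec$ Lies between $\myin$ and $\myout$}

\subsubsection{IUO Distances}

The IUO distances do not in general refine Hamming set preferences, because turning a gap into a conflict has a cost. On $\AF^*$ the conclusion is nevertheless the same.

\begin{theorem}\label{thm.dist}
Let $n\geq4$, and let preferences be based on the IUO Hamming distance or on the IUO Issue-wise distance. Then no anonymous, unanimous and Pareto optimal operator for $\AF^*$ is strategy proof. The same holds with ``supportive'' in place of ``Pareto optimal''.
\end{theorem}

\subsubsection{IUO Sets}

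The skeptical operator returns the most committed admissible labeling all of whose decisions are shared by every ballot. It is anonymous and supportive, and it is strategy proof for IUO sets preferences \cite{awad}. By Example~\ref{ex} it is not unanimous. The next theorem shows that every operator with its three good properties shares this defect.

\begin{theorem}\label{thm.iuo}
Let $n\geq4$ be even, and let the preferences of each agent refine IUO sets preferences. Then no anonymous, unanimous and supportive operator for $\AF^*$ is strategy proof.
\end{theorem}

\subsubsection{Betweenness}

In all eight classes, an agent who is undecided about an argument is indifferent between its acceptance and its rejection. This is what allows a hint to express an arbitrary ranking. Betweenness preferences lack this indifference, and for them the impossibility disappears.

Fix a nonempty set $Y$ of labelings and an enumeration of it. Given ballots from $Y$, the \emph{range operator} returns the first member of $Y$ whose label on each argument lies weakly between the lowest and the highest submitted label. Every ballot qualifies, so the outcome exists. The construction is in the spirit of the rules in \cite{bossert,dokowfalik}, and we include it to mark the limit of our theorems.

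\begin{proposition}\label{prop.range}
For every $Y$ and every $n$, the range operator is anonymous, unanimous and supportive. For betweenness preferences it is strategy proof, and no labeling Pareto dominates its outcome. In particular, this applies when $Y$ is the set of complete labelings of any framework.
\end{proposition}

Theorem~\ref{thm.main} and Proposition~\ref{prop.range} also settle the corresponding question for general evaluations \cite{dh2}. There a feasible set $Y\subseteq V^m$ is given, and an aggregator is a map $Y^n\to Y$. Unanimity is required in each coordinate, and Pareto optimality is relative to $Y$.

\begin{corollary}\label{cor.values}
Let $V$ be a finite nonempty set of values and let $n\geq4$. Under Hamming set preferences, every nonempty feasible set over $V$ has an anonymous, unanimous, Pareto optimal and strategy proof aggregator for $n$ agents if and only if $|V|\leq2$.
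\end{corollary}

\subsection{Heterogeneous Preferences}

Theorems~\ref{thm.main} and~\ref{thm.iuo} already allow different agents to have different kinds of preferences. The assumptions of Theorems~\ref{thm.main} and~\ref{thm.dist} may be mixed as well. Both are special cases of the following statement, which is the one we prove.

\begin{theorem}\label{thm.hetero}
Let $n\geq4$. Suppose that the preferences of each agent either refine Hamming set preferences or are based on one of the two IUO distances. Then an anonymous, unanimous and strategy proof operator for $\AF^*$ can be neither Pareto optimal nor supportive.
\end{theorem}

Table~\ref{tab} collects the results.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Preferences} & \textbf{Pareto optimal} & \textbf{Supportive}\\
\hline
Hamming / Issue-wise set & No, $n\geq4$ (Thm.~\ref{thm.main}) & No, $n\geq4$ (Thm.~\ref{thm.main})\\
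\hline
Hamming / Issue-wise distance & No, $n\geq4$ (Thm.~\ref{thm.main}) & No, $n\geq4$ (Thm.~\ref{thm.main})\\
\hline
IUO Hamming / Issue-wise distance & No, $n\geq4$ (Thm.~\ref{thm.dist}) & No, $n\geq4$ (Thm.~\ref{thm.dist})\\
\hline
IUO Hamming / Issue-wise sets & Open & No, even $n\geq4$ (Thm.~\ref{thm.iuo})\\
\hline
Betweenness & Yes (Prop.~\ref{prop.range}) & Yes (Prop.~\ref{prop.range})\\
\hline
\end{tabular}
\caption{Whether every framework has an anonymous, unanimous and strategy proof operator for $n$ agents that also has the property in the column.}\label{tab}
\end{table}

\section{Discussion and Future Work}

The comparison of three operators in \cite{awad} suggested a trade-off between committed outcomes and resistance to manipulation. Our results show that a trade-off of this kind is unavoidable for anonymous operators that are Pareto optimal or supportive. It arises as soon as the group commits to the conclusions that all its members share.

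Earlier impossibility results for labeling aggregation \cite{rt,abtr,interval} concern postulates such as systematicity, independence and symmetry, and do not involve the agents' incentives. Dokow and Holzman \cite{dh1,dh2} study abstentions and non-binary values under independence. Dietrich and List \cite{dl} and Nehring and Puppe \cite{np} do obtain impossibilities from strategy proofness. However, they require it for a rich family of preferences at once, so that a gain on a single proposition counts as a profitable lie, whatever is lost elsewhere. That requirement forces independence. In Theorem~\ref{thm.main}, a lie need only count when nothing is lost.

For one fixed distance, Dokow, Feldman, Meir and Nehama \cite{dfmn} proved that onto strategy proof rules on large discrete cycles are nearly dictatorial. Eberl and Lederer (see \cite{lederer}) proved that no anonymous and unanimous rule for aggregating rankings is strategy proof for the Kemeny distance, given at least five alternatives and an even number of voters, or four alternatives and a multiple of four voters. These theorems concern more familiar domains than ours and use fewer side conditions. Both rely on comparisons that trade gains against losses. They have to, since the domains are two-valued and the positive results of Dokow and Falik \cite{dokowfalik} and of Bossert and Sprumont \cite{bossert} apply. Those positive results are the closest to our work: a Hamming set lie is what Dokow and Falik call a \emph{full manipulation}. To our knowledge, it was not known that their possibility theorem, with unanimity and Pareto optimality, fails for three values.

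Very weak forms of strategy proofness have led to impossibilities in other settings. Examples are committee elections with a proportionality axiom \cite{peters} and set-valued voting with indifferent voters \cite{bbl}. The idea of looking for a manipulation where three outcomes meet, which we use through Sperner's lemma, also appears in work on the quantitative Gibbard--Satterthwaite theorem \cite{ikm}.

Several questions remain. We do not know what happens with two or three agents. We do not know whether Theorem~\ref{thm.main} survives for Hamming set preferences when unanimity is dropped, or when neither Pareto optimality nor supportiveness is assumed. For IUO sets preferences, the cases of odd $n$ and of Pareto optimal operators are open. Finally, $\AF^*$ is large and was built for the proof. It would be valuable to know which frameworks met in practice admit an operator with all the properties considered here.

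\clearpage
\appendix
\section*{Appendix}

The proofs use two classical results.

\paragraph{The Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite}.} Let $G$ map $k$-tuples of linear orders of a finite set $T$ to $T$. Suppose that no voter can obtain an element she ranks higher by changing her order. If the range of $G$ has at least three elements, then some voter always obtains her favorite element of the range. In particular, if $k\geq2$ and $G$ is symmetric in its arguments, then its range has at most two elements.

\paragraph{Sperner's lemma \cite{sperner}.} Color each triple $(n_1,n_2,n_3)$ of nonnegative integers with sum $n\geq1$ by some $i$ with $n_i>0$. Let $e_1,e_2,e_3$ be the unit vectors. Then, for some triple $m$ of nonnegative integers, either the points $m+e_1$, $m+e_2$, $m+e_3$ or the points $m+e_1+e_2$, $m+e_1+e_3$, $m+e_2+e_3$ have sum $n$ and receive three different colors.

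\section{General Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem.labs}]
A constraint defeats itself, so it is never $\myin$ in an admissible labeling. Whenever a core argument defeats an argument, it is defeated by it in return. Hence, in an admissible labeling, an argument is $\myout$ exactly when an $\myin$ argument defeats it. The labeling is thus determined by its set $E$ of $\myin$ arguments. A set $E$ of core arguments arises in this way iff no two of its members defeat each other and, for each constraint $U\Rightarrow V$, it meets $V$ whenever it meets $U$.

Suppose $E\neq\emptyset$. By (C3) it contains a side argument or a hint, and so by $z$ it contains a side argument $s_\sigma$. It then contains neither the other side argument nor a hint of block $\sigma$. For each topic $j$, (C1) gives a claim $(j,\{t\})$ of block $\sigma$ in $E$. Then $(j,T\setminus\{t\})\notin E$, so by (C2) all claims $(j,S)$ with $t\in S$ are in $E$. They defeat the remaining claims on topic $j$. Thus block $\sigma$ carries a verdict. In the other block, $E$ contains at most one hint. By (C3) and (C4), the claims it contains there are exactly those endorsed by that hint, or none if there is no hint. So the labeling is some $[\sigma,x,q]$. Conversely, the empty set and the sets accepted by the labelings $[\sigma,x,q]$ meet all the conditions on $E$.

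For completeness, an undecided argument has no $\myin$ defeater, and we must find an undecided defeater. A constraint is its own defeater. If a claim is undecided, so is its complement. If a hint is undecided, so are all hints of its block. A side argument is undecided only in $\bot$, where the other one is undecided too.
\end{proof}

We record the labels of $[\sigma,x,q]$ for later use. The argument $z$ is $\myout$, and each block is in one of three kinds of state.
\begin{itemize}
\item \emph{Verdict.} Every argument is decided. The side argument is $\myin$, and all hints and constraints are $\myout$. Two verdicts differ only on claims, namely on $8$ of the $14$ claims of each topic where their answers differ.
\item \emph{Blank.} The side argument is $\myout$, and everything else is $\myundec$. So a blank block agrees with a verdict on no argument.
\item \emph{Hint $(j,\pi)$.} This hint is $\myin$. The other hints and the side argument are $\myout$. For each top segment $S$ of $\pi$, the claim $(j,S)$ is $\myin$ and $(j,T\setminus S)$ is $\myout$. All other claims, and all constraints of topics other than $j$, are $\myundec$.
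\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem.refine}]
The complement of $\Agr(L,M)$ is the disjoint union of the conflicts and the gaps. So Hamming set preferences refine IUO sets preferences. All weights in (\ref{eq.dist}) are positive. So the distances of Case 1 refine Hamming set preferences, and those of Case 2 refine IUO sets preferences. Finally, refinement is transitive.
\end{proof}

\begin{lemma}\label{lem.pref}
Consider an agent with true opinion $L$, whose preferences refine IUO sets preferences.
\begin{enumerate}
\item[(a)] She strictly prefers $L$ to every other labeling.
\item[(b)] Let $L$ be on the side opposite to $\sigma$. If its tag is blank, she is indifferent between $[\sigma,y,q]$ and $[\sigma,y',q]$. If its tag is $(j,\pi)$ and $\pi$ ranks $y_j$ above $y'_j$, she strictly prefers $[\sigma,y,q]$ to $[\sigma,y',q]$.
\item[(c)] Let $L=[\sigma,x,p]$ and $y_j\neq x_j$. If $y'$ results from $y$ by changing its $j$th answer to $x_j$, she strictly prefers $[\sigma,y',q]$ to $[\sigma,y,q]$.
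\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to consider IUO sets preferences themselves. In (a) and (c), the preferred labeling agrees with $L$ wherever the two labelings differ. In (b), the two labelings differ only on claims of block $\sigma$, which both of them decide. So they have the same gaps with $L$. If the tag of $L$ is blank, there are no conflicts on these claims. If it is $(j,\pi)$, the verdict $y$ conflicts with $L$ on $(j,S)$ and its complement exactly for the top segments $S$ that miss $y_j$. This family of segments strictly shrinks when $y_j$ moves up in $\pi$.
\end{proof}

The next lemma is the only place where Theorem~\ref{thm.hetero} needs more than refinement of IUO sets preferences.

\begin{lemma}\label{lem.opp}
Let $L$ and $M$ be on opposite sides. Let $M'$ be an admissible labeling that agrees with them on $\Agr(L,M)$.
\begin{enumerate}
\item[(a)] All arguments of $\Agr(L,M)$ are decided in $L$, and $M'\neq\bot$.
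\item[(b)] If $M'$ is on the side of $M$ and the tag of $M$ is a hint, then $M'$ has the same tag. The same holds with $L$ in place of $M$.
\item[(c)] If $M'$ differs from $M$ in its side or its tag, then $M'\succ_L M$. This holds for all preferences that refine Hamming set preferences, and for both IUO distances.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each block, one of $L$ and $M$ carries a verdict. Moreover, both reject $z$.

(b) Let the tag of $M$ be the hint $h$. All other hints of its block are $\myout$ in both $L$ and $M$, hence in $M'$. This excludes the blank tag and every other hint. The statement for $L$ follows by symmetry.

(c) By (a) and (b) there are two cases: (i) $M'$ is on the side of $L$; or (ii) $M'$ is on the side of $M$, the tag of $M$ is blank, and the tag of $M'$ is a hint.

\emph{Hamming sets.} We have $\Agr(L,M')\supseteq\Agr(L,M)$. The inclusion is strict. In case (i) it gains the side arguments. In case (ii) it gains the hints that $M'$ rejects in the block of its tag.

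\emph{IUO distances.} Put $\lambda=1$ for Hamming weights and $\lambda=1/2$ for Issue-wise weights. We first check that each hint has weight $1$, that each claim has weight $\lambda$, and that the constraints of one topic in one block have total weight at least $4\lambda$. For Hamming weights this is clear.

For Issue-wise weights, note that arguments in sync are undecided in the same complete labelings. The arguments $s_1,s_2,z$ are undecided only in $\bot$. Every other argument is undecided when its block is blank, and decided when its block carries a verdict. A hint is decided in all hint states of its block. A claim or constraint of topic $j$ is decided in some hint state on topic $j$, and in no hint state on another topic. Hence the issue of a hint contains only hints of its block, and the issue of a claim or constraint stays among the claims and constraints of its topic and block.

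Two distinct hints are not in sync: they differ when one is accepted, and both are $\myout$ when a third is accepted. A claim is sometimes $\myin$ and sometimes $\myout$, while a constraint is never $\myin$, so these are not in sync either. Complementary claims are in sync, and the verdicts show that no other two claims on a topic are. So hints have weight $1$ and claims have weight $1/2$. The constraints (C3) for $(j,\{1\})$ and $(j,\{2\})$ are decided in different hint states. So the constraints of a topic form at least two issues, and their total weight is at least $2=4\lambda$.

For two states of one block, let $d$ also denote the sum (\ref{eq.dist}) restricted to that block. For all verdicts $x,x'$, every tag $p$ and every hint $h$,
\begin{equation}\label{eq.two}
d(x,x')<d(x,p)\qquad\text{and}\qquad d(x,h)<d(x,\emptyset).
\end{equation}
For the first inequality, $d(x,x')\leq 13\cdot8\cdot2\lambda=208\lambda$. On the other hand, $p$ leaves all claims and constraints of at least $12$ topics undecided, so $d(x,p)\geq12(14+4)\lambda=216\lambda$. For the second, passing from $\emptyset$ to $h$ removes the gaps on $311$ hints. It turns a gap into a conflict only on $h$ and on at most $6$ claims.

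Now write $x,q$ for the verdict and tag of $L$, and $y,p$ for those of $M$. Then $d(L,M)=d(x,p)+d(q,y)$.

In case (i), let $M'$ have verdict $x'$ and tag $q'$, so that $d(L,M')=d(x,x')+d(q,q')$. If $q$ is a hint, then $q'=q$ by (b). If $q$ is blank, then it has no conflict with $q'$, and it disagrees with $y$ everywhere. Either way $d(q,q')\leq d(q,y)$, and the first inequality of (\ref{eq.two}) gives $d(L,M')<d(L,M)$.

In case (ii), $p=\emptyset$. Let $M'$ have verdict $y'$ and tag $h$, so that $d(L,M')=d(x,h)+d(q,y')$. Both $y$ and $y'$ decide every argument of their block, and $y'$ agrees with $q$ wherever $y$ does. So $d(q,y')\leq d(q,y)$, and the second inequality of (\ref{eq.two}) gives $d(L,M')<d(L,M)$.
\end{proof}

\section{The Impossibility Theorems}

Throughout this section, $\Op$ is an anonymous, unanimous and strategy proof operator for $\AF^*$, and the preferences of all agents refine IUO sets preferences. By Lemma~\ref{lem.refine}, the latter holds under the assumptions of each theorem. We never use $\bot$ as a ballot. So all ballots reject $z$, and by unanimity every outcome has the form $[\sigma,x,q]$. We write $L^k$ for $k$ copies of the ballot $L$.

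\begin{lemma}\label{lem.copy}
If some ballots of a profile are replaced by its outcome, the outcome does not change.
\end{lemma}

\begin{proof}
The outcome $M$ is complete by Lemma~\ref{lem.labs}, so it is a valid ballot. Replace one ballot at a time. If the outcome changed, an agent with true opinion $M$ could restore it by submitting the old ballot. By Lemma~\ref{lem.pref}(a) this would be a strategic lie.
\end{proof}

\begin{lemma}\label{lem.gs}
Fix $k\geq2$, a list $P$ of $n-k$ ballots, a verdict $x'$, a tag $q$ and a topic $j$. Let $\calB$ be a set of ballots that contains $E_\pi=[2,x',(j,\pi)]$ for every ranking $\pi$. Suppose that $\Op(P,R)$ has side $1$ and tag $q$ for every $R\in\calB^k$. Then these outcomes give at most two different answers on topic $j$.
\end{lemma}

\begin{proof}
Let $g(R)$ be the answer of $\Op(P,R)$ on topic $j$, and put $G(\pi_1,\dots,\pi_k)=g(E_{\pi_1},\dots,E_{\pi_k})$. By Lemma~\ref{lem.pref}(b) and strategy proofness, an agent with ballot $E_\pi$ cannot move $g$ up in $\pi$ by switching to another ballot of $\calB$. So $G$ cannot be manipulated. It is symmetric by anonymity. By the Gibbard--Satterthwaite theorem, it takes at most two values.

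It remains to see that every value $t=g(R)$ is a value of $G$. Let $\pi$ rank $t$ first, and replace the entries of $R$ by $E_\pi$ one at a time. The value stays $t$ at each step, since otherwise the agent concerned would gain by switching back. So $G(\pi,\dots,\pi)=t$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm.main}, \ref{thm.dist} and \ref{thm.hetero}}

Assume in this subsection that $n\geq4$, that preferences are as in Theorem~\ref{thm.hetero}, and that $\Op$ is Pareto optimal or supportive. We derive a contradiction. The last assumption is used only in the following lemma.

\begin{lemma}\label{lem.keep}
Let the outcome of a profile be $[\sigma,y,q]$. Suppose that all ballots on the other side have a blank tag, and that all ballots on side $\sigma$ give answer $t$ on topic $j$. Then $y_j=t$.
\end{lemma}

\begin{proof}
By unanimity, at least one ballot is on side $\sigma$. Suppose $y_j\neq t$. The outcome accepts the claim $(j,\{y_j\})$ of block $\sigma$, which no ballot accepts, so $\Op$ is not supportive. By Lemma~\ref{lem.pref}(b,c), changing $y_j$ to $t$ is strictly better for the agents on side $\sigma$ and leaves the others indifferent. So $\Op$ is not Pareto optimal either.
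\end{proof}

\begin{lemma}\label{lem.lock}
Let $M$ be the outcome of a profile, and let $L$ be one of its ballots, on the side opposite to $M$. Replace this ballot by another one. If all ballots of the new profile agree with $L$ on $\Agr(L,M)$, then the new outcome has the same side and the same tag as $M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.opp}(a) and unanimity, the new outcome agrees with $L$ on $\Agr(L,M)$. If its side or tag were different, the replacement would be a strategic lie by Lemma~\ref{lem.opp}(c).
\end{proof}

\paragraph{Step 1: Anchors.}
For verdicts $x,x'$, consider the profile $([1,x,\emptyset]^2,[2,x',\emptyset]^{n-2})$. By Lemma~\ref{lem.keep}, its outcome is $[1,x,q]$ or $[2,x',q]$ for some tag $q$. Since $n\geq4$, the losing side has at least two ballots. Keep two of them, and replace all other ballots by the outcome. By Lemma~\ref{lem.copy}, we obtain
\[
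\Op\big([1,x,q]^{n-2},[2,x',\emptyset]^2\big)=[1,x,q]
\quad\text{or}\quad
\Op\big([2,x',q]^{n-2},[1,x,\emptyset]^2\big)=[2,x',q].
\]
One of these alternatives holds for at least half of the pairs $(x,x')$. The two blocks are isomorphic, so we may assume it is the first. Fix $x'$ for which it holds for at least half of the verdicts $x$, and put $B=[2,x',\emptyset]$.

Call a labeling $K$ on side 1 an \emph{anchor} if $\Op(K^{n-2},B,B)=K$. For each tag $q$, let $W_q$ be the set of verdicts $x$ for which $[1,x,q]$ is an anchor. Then
\begin{equation}\label{eq.half}
\Big|\bigcup_q W_q\Big|\geq |X|/2.
\end{equation}
By Lemma~\ref{lem.copy}, any outcome $\Op(P,B,B)$ on side 1 is an anchor.

Let $A_q=\Agr(B,[1,x,q])$. This set does not depend on $x$, since it contains no argument of block 1. Say that a labeling \emph{fits $q$} if it agrees with $B$ on $A_q$. All labelings $[1,y,q]$ and $[2,x',p]$ fit $q$. By Lemma~\ref{lem.opp}(a) and unanimity, if all ballots fit $q$ then so does the outcome.

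\paragraph{Step 2: The last two agents cannot change the side or the tag.}
\emph{Let $P$ consist of $n-2$ ballots with side $1$ and tag $q$. If $\Op(P,B,B)$ has side $1$ and tag $q$, then so does $\Op(P,N,N')$ for all ballots $N,N'$ that fit $q$.}

To see this, apply Lemma~\ref{lem.lock} twice with $L=B$. Both times, the agreement set of $B$ and the current outcome is $A_q$.

\paragraph{Step 3: Anchors can be mixed.}
\emph{If $P$ consists of $n-2$ anchors with the same tag $q$, then $\Op(P,B,B)$ is on side $1$.}

Suppose instead that this outcome, $M$, has side 2 and tag $p$. It fits $q$, and $\Op(P,M,M)=M$ by Lemma~\ref{lem.copy}. If $p=(i,\pi)$, rank the ballots of $P$ by the position in $\pi$ of their answer on topic $i$. If $p$ is blank, regard them all as tied. Let $K$ be a highest ranked ballot of $P$.

If $P\neq K^{n-2}$, let $L$ be lowest ranked among the ballots of $P$ that differ from $K$. Then no ballot of $P$ ranks below $L$. We check that every ballot of $(P,M,M)$ agrees with $L$ on $\Agr(L,M)$. For $M$ this is trivial. A ballot of $P$ can differ from $L$ only on claims of block 1. If $p$ is blank, no such claim is in $\Agr(L,M)$. If $p=(i,\pi)$, the claims of block 1 in $\Agr(L,M)$ are $(i,S)$ and $(i,T\setminus S)$, for the top segments $S$ that contain the answer of $L$ on topic $i$. Such a segment contains the answer of every ballot of $P$, as required.

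Now replace one copy of $L$ by $K$, obtaining $P'$. By Lemma~\ref{lem.lock}, $M'=\Op(P',M,M)$ has side 2 and tag $p$. It fits $q$, because all ballots do. By Lemma~\ref{lem.copy}, $\Op(P',M',M')=M'$. We are back in the same situation, with the same $p$ and one more copy of $K$.

After finitely many rounds we reach $\Op(K^{n-2},M^*,M^*)=M^*$, where $M^*$ is on side 2 and fits $q$. Since $K$ is an anchor, this contradicts Step 2.

\paragraph{Step 4: Three answers force a change of tag.}
\emph{Let $K_1,K_2,K_3$ be anchors with tag $q$ that give three different answers on some topic $j$. Then there is $P\in\{K_1,K_2,K_3\}^{n-2}$ such that $\Op(P,B,B)$ has side $1$ and a tag other than $q$.}

Consider the profiles $(K_1^{n_1},K_2^{n_2},K_3^{n_3})$ with $n_1+n_2+n_3=n$. By unanimity, the outcome is on side 1. Its answer on topic $j$ is that of some $K_i$ with $n_i>0$, since for every other answer $t$ all ballots reject the claim $(j,\{t\})$ of block 1. Color $(n_1,n_2,n_3)$ by this $i$. Sperner's lemma gives three such profiles that share a list $P$ of $n-2$ ballots and whose outcomes give three different answers on topic $j$.

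By Step 3, $\Op(P,B,B)$ is on side 1. Suppose its tag is $q$. Let $\calB$ consist of $K_1,K_2,K_3$ and all ballots $[2,x',(j,\pi)]$. All of these fit $q$. So by Step 2 the hypothesis of Lemma~\ref{lem.gs} holds with $k=2$. But the last two agents can produce three different answers on topic $j$, which contradicts that lemma.

\paragraph{Step 5: Counting.}
Let $h$ be a hint, and let $P$ consist of $n-2$ anchors with tag $h$. The outcome $\Op(P,B,B)$ fits $h$, and it is on side 1 by Step 3. So it has tag $h$ by Lemma~\ref{lem.opp}(b). By Step 4, the verdicts in $W_h$ therefore use at most two answers on each topic.

Call the first $11$ answers of a verdict its \emph{prefix}. Let $Z$ be the set of prefixes of verdicts that lie in $W_h$ for some hint $h$. Then $|Z|\leq312\cdot2^{11}$. So the proportion of all verdicts whose prefix is in $Z$ is at most
\[
\frac{312\cdot 2^{11}}{4^{11}}=\frac{312}{2048}<\frac14 .
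\]
By (\ref{eq.half}), more than $|X|/4$ verdicts lie in $W_\emptyset$ and have a prefix outside $Z$. Hence, for some prefix $u\notin Z$, more than $4$ of the $16$ verdicts with prefix $u$ lie in $W_\emptyset$. These verdicts use at least three answers on topic $12$ or on topic $13$.

We thus have three anchors with a blank tag and prefix $u$ to which Step 4 applies. It gives a list $P$ of copies of them such that $\Op(P,B,B)=[1,y,h]$ for some verdict $y$ and some hint $h$. This outcome is an anchor, so $y\in W_h$. By Lemma~\ref{lem.keep}, $y$ has prefix $u$. Hence $u\in Z$, a contradiction. This proves Theorem~\ref{thm.hetero}, and with it Theorems~\ref{thm.main} and~\ref{thm.dist}. \qed

\begin{proof}[Proof of Corollary~\ref{cor.benev}]
By Theorem~\ref{thm.main}, such an operator has a strategic lie. The outcome of the lie is complete by Lemma~\ref{lem.labs}, and the liar strictly prefers it. By Pareto optimality, some other agent does not weakly prefer it, so the lie is not benevolent. Distance based preferences are total, so in that case this agent strictly prefers the old outcome.
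\end{proof}

\subsection{Proof of Theorem~\ref{thm.iuo}}

We return to the standing assumptions of this section. Let $n=2k$ with $k\geq2$, and suppose that $\Op$ is supportive. For $t\in T$, let $x^t$ be the verdict with answer $t$ on topic $1$ and answer $1$ on all other topics.

Take two of the eight labelings $[\sigma,x^t,\emptyset]$, and let each be submitted $k$ times. By supportiveness, the outcome accepts no hint, and each side argument or singleton claim that it accepts is accepted by some ballot. So the outcome is one of the two labelings, and we say that it \emph{beats} the other.

The four labelings on one side form six pairs, so one of them is beaten by at least two others on that side. Choose such a labeling on each side. One of the two beats the other. By the symmetry of the blocks, we may assume that the winner is $K=[1,x^t,\emptyset]$ and the loser is $B=[2,x^{t'},\emptyset]$.

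Let $\calB$ consist of $B$, the four labelings $[1,x^r,\emptyset]$ with $r\in T$, and all labelings $[2,x^{t'},(1,\pi)]$. In block 2, these ballots accept no hint, and they accept only claims that belong to the verdict $x^{t'}$. By supportiveness, for each $R\in\calB^k$ the outcome $\Op(K^k,R)$ therefore has one of the forms
\[
[1,y,\emptyset]\qquad\text{or}\qquad[2,x^{t'},p].
\]

An agent with true opinion $B$ strictly prefers every outcome of the second form to every outcome of the first. Indeed, an outcome of the second form has no conflict with $B$, and its gaps with $B$ lie among the arguments of block 1 other than $s_1$. An outcome of the first form has a gap with $B$ on all these arguments, and a conflict on $s_1$.

For $R=B^k$ the outcome is $K$, which has the first form. Every $R\in\calB^k$ is reached from $B^k$ by replacing copies of $B$ one at a time. By strategy proofness, the outcome keeps the first form at each step. So Lemma~\ref{lem.gs} applies with $P=K^k$, $q=\emptyset$ and $j=1$.

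However, the last $k$ agents can produce three different answers on topic $1$. They can all submit $K$, or all submit either of two labelings on side 1 that beat $K$. This contradicts Lemma~\ref{lem.gs}. \qed

\section{The Range Operator}

\begin{proof}[Proof of Proposition~\ref{prop.range}]
Say that a labeling is \emph{in the range} of a profile if its label on each argument lies weakly between the lowest and the highest submitted label. Anonymity is clear. Unanimity and supportiveness hold because the outcome is in the range, and $\myin$ and $\myout$ are the extreme labels.

Let $M$ be the outcome of a profile $P$. Suppose that all agents weakly prefer a labeling $M'$ to $M$. For each argument $a$, some ballot $L$ has $L(a)\geq M(a)$, which forces $M'(a)\geq M(a)$. Likewise $M'(a)\leq M(a)$. So $M'=M$, and no labeling Pareto dominates $M$.

Now let an agent with true opinion $L$ change her ballot, giving a profile $P'$ with outcome $M'\succeq_L M$. Since $M'$ lies between $L$ and $M$, it is in the range of $P$. We claim that $M$ is in the range of $P'$. Suppose that $M(a)$ exceeds all labels of $a$ in $P'$. As $M$ is in the range of $P$, it follows that $L(a)\geq M(a)>M'(a)$. This contradicts $M'\succeq_L M$. The case where $M(a)$ is too low is symmetric. So both $M$ and $M'$ are in both ranges. Each of them comes no later than the other in the enumeration of $Y$, and hence $M'=M$.
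\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.values}]
If $|V|\leq2$, identify $V$ with a subset of $\{\myout,\myin\}$. Betweenness and Hamming set preferences then coincide, and Proposition~\ref{prop.range} applies. If $|V|\geq3$, identify three of the values with the three labels, let $Y$ be the set of complete labelings of $\AF^*$, and apply Theorem~\ref{thm.main}.
\end{proof}

\end{document}
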